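# The Price of Prediction Errors in Timely-Throughput Scheduling over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive service lets a server deliver deadline-constrained packets before they are requested, but false alarms waste resources and missed packets cannot be served early. We ask how much timely-throughput these errors can cost in the model of Chen and Huang, which has Markov channels, an average resource budget and no per-slot capacity limit. Let the deadline be $\tau$ and the prediction window be $D\le\tau$. We show that in the worst case over channels and budgets, a predictor with precision $p$ and recall $r$ retains exactly the fraction
$$1-\max_{J\ge1}\frac{D\,\big(1-\min\{p,r\}\,p^{J-1}\big)}{\tau+JD}$$
of the optimal timely-throughput under perfect prediction. The formula extends to predictors with several confidence levels. For every $D>\tau$ it fails for some $p$. For all windows, when no packet is missed, we show that the worst-case fraction is $p+\Theta((1-p)^{2-1/(k+1)})$ as $p\to1$ with $\tau$ and $D$ fixed, where $k=\lceil D/\tau\rceil$. The guarantee for $D\le\tau$ also holds under a hard capacity $C$, up to a relative loss $O(C^{-1/2})$ when the traffic per user and slot is bounded.

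## I. Introduction

In video delivery, real-time control and shipping, service that misses its deadline has no value. Systems of this kind often forecast demand and serve it in advance, when conditions are favorable. Forecasts contain errors, so a designer needs to know how much is lost by using the available predictor in place of a perfect one.

Chen and Huang [1] introduced a model for this question. A server sends packets with hard deadlines over unreliable Markov channels under an average resource budget, and it may pre-serve predicted packets. For static channels with a single transmission level, they described the gain from prediction explicitly. For Markov channels they gave bounds based on the best and worst channel states [1, Theorems 8 and 10]. They observed that these bounds can be loose and that the dependence on prediction accuracy is hard to characterize.

In this paper, we study *the best guarantee that holds for all channels*. We determine it exactly whenever the prediction window is no longer than the deadline. The extremal channel is a staircase, on which the cost of a delivery rises just fast enough to cancel the advantage of serving early.

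Several other works treat proactive service under uncertain demand. [3] studies the decay rate of the outage probability, including the effect of prediction errors. [4] studies the delay reduction from predictive backpressure. [5] considers a request with a one-slot deadline over a fading channel. [6] gives cost lower bounds for given demand and channel statistics, which are attained as the window grows. Comparisons between predicted and exact information have also been made for job sizes [7], [8]. To our knowledge, no sharp channel-independent comparison was known for timely-throughput.

Our analysis starts from the packet-level decomposition of Singh and Kumar [2], as extended to prediction in [1]. Seeking the best constant between two stopping values follows the tradition of prophet inequalities [9]. Here, however, neither system sees the future channel, and the constant is governed by stationarity.

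Our contributions are the following.

(i) For $D\le\tau$, we determine the worst-case ratio of imperfect-prediction to perfect-prediction timely-throughput. It is given by the iterates of the predictor's lift curve (Theorems 1 and 2).

(ii) For every $D$, we show that prediction multiplies timely-throughput by at most $1+rD/\tau$, which is sharp. We also show that the worst-case ratio tends to $\min\{p,r\}$ as $D/\tau\to\infty$ (Theorem 3).

(iii) For every $D$ and predictors that miss no packets, we determine the excess of the worst-case ratio over $p$ up to an explicit factor. When $\tau$ divides $D$, this factor is below $2$, and we obtain the exact ratio for $p\le1/2$ (Theorem 4). The exact ratio for $D>\tau$ remains open in general.

(iv) We extend the guarantee in (i) to hard capacity constraints, with a loss that vanishes as the capacity grows (Theorem 5).

Section II gives the model, and Section III reduces it to optimal stopping. Section IV treats $D\le\tau$, and Section V treats general windows and capacity constraints. Section VI gives numerical values, and Section VII concludes.

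## II. System Model

### A. The Traffic and Service Model

There are $N$ users, and time is slotted. User $n$ has i.i.d. arrivals of rate $a_n>0$, a weight $\beta_n>0$ and a deadline $\tau_n\ge1$. A packet arriving in slot $t$ has the *service window* $\{t,\dots,t+\tau_n-1\}$.

The channel of user $n$ is a stationary ergodic finite-state Markov chain, with transition matrix $P_n$ and stationary law $\eta_n$. The channels are independent of each other and of the traffic. After observing the state $i$, the server chooses for each packet a resource level $e$ from a bounded set $\mathcal E\subset[0,\infty)$ containing $0$. The transmission succeeds with probability $\zeta_n(i,e)$, where $\zeta_n(i,0)=0$.

As in [1], the functions $\zeta_n(i,\cdot)$ are concave, strictly increasing and totally ordered. Until Section V-C, any number of packets may be sent in one slot. We omit the user index when considering a single user.

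### B. The Predictive Service Model

Forecasts for slot $t$ are issued $D\ge1$ slots in advance and are not revised. They may be served in the *prediction window* $\{t-D,\dots,t-1\}$, and their correctness is revealed in slot $t$. Serving a false alarm consumes resources and earns nothing. We write $m=\tau+D$.

We allow finitely many classes of forecasts. Forecasts of class $\kappa$ occur at rate $\tilde a_\kappa$. Given everything seen before its arrival slot, such a forecast is correct with probability $p_\kappa\in(0,1]$. The *recall* is $r=\sum_\kappa\tilde a_\kappa p_\kappa/a\le1$. The remaining packets arrive unannounced.

The model of [1] has one class, whose precision $p$ is called the true-positive rate there. In terms of its false-negative parameter $q$ and its maximum arrival rate $a_{\max}$,
$$r=\frac{p\,(a-a_{\max}q)}{a\,(p-q)}.\tag{1}$$

We describe a predictor by its *lift curve*
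$$R(u)=\max\Big\{\sum_\kappa p_\kappa x_\kappa:\ 0\le x_\kappa\le\frac{\tilde a_\kappa}{a},\ \sum_\kappa x_\kappa\le u\Big\},\qquad u\ge0.$$
This is the fraction of true packets covered by the best $u$ forecasts per true packet. It is a normalization of the usual cumulative gains chart [10]. The curve is concave and nondecreasing, with slopes in $[0,1]$ and $R(0)=0$. For $x,y\ge0$, its definition gives
$$\sum_\kappa\frac{\tilde a_\kappa}{a}(p_\kappa y-x)^+=\max_{u\ge0}\{yR(u)-xu\}.\tag{2}$$
For a single class, $R(u)=\min\{pu,r\}$.

### C. System Objective

The server maximizes the weighted rate of timely deliveries, subject to an average resource budget $B>0$. Let $\phi_0$, $\phi_I$ and $\phi_P$ be the optimal values with no prediction, with the given predictors, and with perfect predictors having the same windows. We study
$$\rho^*(\tau,D,R)=\inf\frac{\phi_I}{\phi_P}.$$
The infimum is over all systems with $\phi_P>0$ whose users have parameters $(\tau,D,R)$.

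### D. Model Discussion

The only addition to the model of [1] is the use of several forecast classes. This also covers a server that pre-serves negative predictions, which form a second class of precision $q$. Our guarantees do not use concavity or the ordering of the channel states. Our examples can be made to satisfy all the assumptions above.

## III. From Packet-Level Decomposition to Optimal Stopping

### A. The Dual Problem

For a resource price $\lambda\ge0$ and a reward $b$, define
$$(\mathcal T_bv)(i)=\sup_{e\in\mathcal E}\big\{-\lambda e+\zeta(i,e)b+(1-\zeta(i,e))(Pv)(i)\big\}.$$
The values per true packet are
$$W_0(\lambda,\beta)=\eta\,\mathcal T_\beta^{\tau}0,\qquad W_P(\lambda,\beta)=\eta\,\mathcal T_\beta^{m}0,$$
$$W_I(\lambda,\beta)=(1-r)W_0(\lambda,\beta)+\sum_\kappa\frac{\tilde a_\kappa}{a}\,\eta\,\mathcal T_{p_\kappa\beta}^{D}\big(p_\kappa\mathcal T_\beta^\tau0\big).$$
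They are positively homogeneous in $(\lambda,\beta)$. We use the duality formula of [1, Section III], which builds on [2, Lemma 3]:
$$\phi_\bullet=\inf_{\lambda\ge0}g_\bullet(\lambda),\qquad g_\bullet(\lambda)=\lambda B+\sum_na_nW_{\bullet,n}(\lambda,\beta_n),\qquad\bullet\in\{0,I,P\}.\tag{3}$$
It is stated there for one forecast class. Further classes only add terms to the packet-level Lagrangian.

### B. The Single Packet Stopping Problem

The next two lemmas are elementary, and we claim no novelty for them.

**Lemma 1.** *For each $\lambda$ and each state $i$, there is a random variable $c\in[0,\infty]$ such that $(\mathcal T_bv)(i)=\mathbb E\max\{b-c,(Pv)(i)\}$ for all $b$ and all $0\le v\le b$.*

*Proof.* The function $\psi(w)=\sup_e\{\zeta(i,e)w-\lambda e\}$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$, with $\psi(0)=0$. Let $\mathbb P(c\le w)$ be its right derivative. Then $\psi(w)=\mathbb E(w-c)^+$. Finally, $(\mathcal T_bv)(i)=(Pv)(i)+\psi(b-(Pv)(i))$. ∎

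Given the channel path $(S_t)$, draw such costs $c_t$ independently. We call the stationary Markov chain $X_t=(S_t,c_t)$ a *cost chain*. We write $P$ also for its transition operator, and $(\mathcal F_t)$ for its filtration. For a bounded function $f\ge0$, put
$$v_0^f=0,\qquad v_{h+1}^f=\max\{f,Pv_h^f\},\qquad M_h(f)=\mathbb E\,v_h^f(X_0).$$
Thus $M_h(f)$ is the optimal value of stopping once in $h$ slots with reward $f$.

By Lemma 1, $W_P(\lambda,b)=M_m((b-c)^+)$. In the same way, $W_I:=W_I(\lambda,1)$ is a sum of stopping values. A class-$\kappa$ forecast earns $p_\kappa-c_t$ if it stops in the prediction window, and $p_\kappa(1-c_t)$ if it stops in the service window.

**Lemma 2.** *The sequence $M_h(f)$ is concave in $h$.*

*Proof.* By induction, $v_h^f$ is pointwise nondecreasing in $h$. By stationarity, $M_{h+1}(f)-M_h(f)=\mathbb E\,(f-Pv_h^f)^+(X_0)$, which is therefore nonincreasing. ∎

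Call $\rho\in[0,1]$ *admissible* for a user if every cost chain satisfies
$$W_I\ge M_m((\rho-c)^+).\tag{4}$$

**Lemma 3.** *If $\rho_n$ is admissible for each user $n$, then $\phi_I\ge(\min_n\rho_n)\,\phi_P$.*

*Proof.* The number $\rho=\min_n\rho_n$ is admissible for all users, and we may assume $\rho>0$. By (4) and homogeneity,
$$W_I(\lambda,\beta)\ge W_P(\lambda,\rho\beta)=\rho\,W_P(\lambda/\rho,\beta).$$
Hence $g_I(\lambda)\ge\rho\,g_P(\lambda/\rho)\ge\rho\,\phi_P$ for every $\lambda$. ∎

## IV. The Short-Window Scenario

Let $u_0=1$ and $u_{J+1}=R(u_J)$, and define
$$\ell=\ell(\tau,D,R)=\max_{J\ge1}\frac{D(1-u_J)}{\tau+JD}.\tag{5}$$

### A. The Staircase Channel

We first give the limit on any guarantee. It holds for all window sizes.

**Theorem 1.** *For all $\tau$, $D$ and $R$, we have $\rho^*\le1-\ell$, even with a single user. If the predictor has one class and $r\ge p$, there is a sequence of systems along which both $\phi_I/\phi_P$ and $\phi_0/\phi_P$ tend to $1-\ell$.*

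*Proof.* See Appendix A. ∎

**Remark 1.** For one class with $r\ge p$, the cost of a delivery in this example drops to $p^J$ and then grows by a factor $1/p$ every $D$ slots until it reaches $1$. A perfect predictor serves packets one step lower on the staircase. False alarms multiply the cost of doing so by exactly $1/p$. The imperfect predictor is therefore worthless on this channel, however close $p$ is to $1$.

### B. The Matching Guarantee

The staircase is deterministic. A random channel adds a further difficulty, since the server must decide whether to pre-serve without knowing what waiting will cost. Our main theorem shows that this cannot increase the loss when $D\le\tau$.

**Theorem 2.** *If $D\le\tau$, then $1-\ell$ is admissible, and*
$$\rho^*(\tau,D,R)=1-\ell(\tau,D,R).$$
*In particular, every system with $D_n\le\tau_n$ for all $n$ satisfies $\phi_I\ge(1-\max_n\ell_n)\,\phi_P$.*

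*Proof.* See Appendix B. ∎

### C. Influence of Prediction Accuracy

For a single class, $u_J=\min\{p,r\}\,p^{J-1}$. This gives the following corollary.

**Corollary 1.** *In the prediction model of [1], with $r$ given by (1) and $D\le\tau$,*
$$\rho^*=1-\max_{J\ge1}\frac{D\,\big(1-\min\{p,r\}\,p^{J-1}\big)}{\tau+JD}.$$

**Remark 2.** Precision and recall play different roles. Once $r\ge p$, raising the recall does not improve the guarantee at all. At any fixed recall $r > p$, a small increase in the precision does improve it.

## V. The General Scenario

### A. Throughput Improvement

We now allow any window size. The number $R(1)$ is the precision–recall break-even point of the predictor. For one class it equals $\min\{p,r\}$.

**Theorem 3.** *For all deadlines and windows, the following hold.*

*(i) $R(1)\le\rho^*\le R(1)+(1-R(1))\,\tau/(\tau+D)$.*

*(ii) $\phi_I\le(1+\max_nr_nD_n/\tau_n)\,\phi_0$. For each $(\tau,D,R)$, the factor $1+rD/\tau$ is best possible.*

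*Proof.* (i) The upper bound is the term $J=1$ in Theorem 1. For the lower bound, select forecasts at the rates $ax_\kappa$ that attain $R(1)$. Stop them by the optimal rule for the reward $(R(1)-c)^+$. Per true packet, a stop earns at least $R(1)-c$ in the prediction window, and $R(1)(1-c)\ge R(1)-c$ in the service window. So $R(1)$ is admissible.

(ii) Since $p_\kappa-c\le p_\kappa(1-c)$, we have $W_I\le(1-r)W_0+rW_P$. Lemma 2 gives $W_P\le(m/\tau)W_0$. The bound now follows from (3). For sharpness, take a slack budget and a channel that is reliable in one slot out of every $m$ and unusable otherwise. Then $\phi_0=a\beta\tau/m$ and $\phi_I=a\beta(\tau+rD)/m$. This channel can be perturbed as in Appendix A to satisfy the model assumptions. ∎

### B. The Price of False Alarms

When no packet is missed, which is the case $q=0$ of [1], we can say much more.

**Theorem 4.** *Let the predictor have one class, with $r=1$ and $0<p<1$. Put*
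$$k=\lceil D/\tau\rceil,\qquad s=D-(k-1)\tau,\qquad\xi=\frac{1-p}{p}\Big((1-p)^{-1/(k+1)}-1\Big).$$

*(i) For all $\tau$ and $D$,*
$$(1-p)\,\xi\ \le\ \rho^*-p\ \le\ \Big(p+\frac\tau s\Big)(1-p)\,\xi.$$
*Hence $\rho^*=p+\Theta\big((1-p)^{2-1/(k+1)}\big)$ as $p\to1$ with $\tau$ and $D$ fixed.*

*(ii) If $\tau$ divides $D$, then $\rho^*=(\tau+pD)/(\tau+D)$ if and only if $p\le1/2$.*

*Proof.* See Appendix C. ∎

**Remark 3.** The condition $D\le\tau$ in Theorem 2 cannot be relaxed. For $r=1$,
$$\frac{\ell}{1-p}=\max_{J\ge1}\ \frac{1-p^J}{J(1-p)}\cdot\frac{JD}{\tau+JD}.$$
As $p\to1$, the first factor is $1-\Omega(\sqrt{1-p})$ when $J\ge(1-p)^{-1/2}$, and the second is $1-\Omega(\sqrt{1-p})$ otherwise. Thus $1-\ell=p+\Omega((1-p)^{3/2})$. If $D>\tau$, then $k\ge2$, and Theorem 4(i) gives $\rho^*<1-\ell$ for all $p<1$ sufficiently close to $1$.

### C. Capacity Constraint

Suppose now that at most $C$ packets can be sent per slot, and let $\phi_I^C$ and $\phi_P^C$ be the resulting optimal values. A *batch* consists of the forecasts and unannounced packets of one user for one arrival slot.

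**Theorem 5.** *Suppose that batches are independent across users, are i.i.d. across slots, and have size at most $A_{\max}$. If $D_n\le\tau_n$ for all $n$, then*
$$\phi_I^C\ge\Big(1-\tfrac32\sqrt{A_{\max}/C}\Big)\big(1-\max_n\ell_n\big)\,\phi_P^C.$$

*Proof.* See Appendix D. ∎

The error term does not depend on the number of users or on the channels. The constant $1-\ell$ remains best possible as $C\to\infty$, because the constraint is vacuous for a single user once $C\ge mA_{\max}$.

## VI. Numerical Results

The table evaluates Corollary 1 for $r\ge p$. A maximizing $J$ is shown in parentheses.

| $D/\tau$ | $p=0.5$ | $p=0.8$ | $p=0.95$ |
|---|---|---|---|
| $1/4$ | 0.875 (2) | 0.925 (5) | 0.971 (11) |
| $1/2$ | 0.813 (2) | 0.902 (4) | 0.966 (8) |
| $1$ | 0.750 (1) | 0.878 (3) | 0.962 (6) |

The base simulation of [1] has four users, with deadlines $2,3,4,5$, window $D=2$ and precision $p=0.8$. The largest $\ell_n$ is $10/63$, attained by the fourth user, whose recall is $4/9$. These predictors therefore retain at least $53/63\approx84.1\%$ of the perfect-prediction timely-throughput, for all channels, weights and budgets.

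## VII. Conclusion

We determined the exact worst-case price of prediction errors when the prediction window is no longer than the deadline. In this range, a deterministic staircase is the worst channel. For longer windows, random outages can be worse than the staircase. For predictors without misses, the exponent of the correction term changes at every integer value of $D/\tau$. Two questions remain open: the exact value of $\rho^*$ for general $D>\tau$, and whether the error term in Theorem 5 is needed.

## Appendix A: Proof of Theorem 1

**Idealized channels.** All our examples have one user, $\beta=1$ and $\mathcal E=[0,1]$. A state *of cost* $c\in(0,1]$ has $\zeta(e)=\min\{1,e/c\}$. At $\lambda=1$, the variable in Lemma 1 is then the constant $c$. An *unusable* state has $\zeta\equiv0$. The chains are irreducible but may be periodic.

To meet the assumptions of Section II, replace $\zeta$ by $(1-\delta)\zeta+\delta e$ and $P$ by $(1-\delta)P+\delta I$. The stationary law is unchanged, and $\mathcal T_bv$ changes by at most $2\delta b$ when $0\le v\le b$. The operator $\mathcal T_b$ is nonexpansive in the supremum norm. Hence each $W_\bullet$ changes by at most $2m\delta$, uniformly in $\lambda$, and each value in (3) changes by at most $2am\delta$. It therefore suffices to treat the idealized channels.

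**The staircase.** Fix $J\ge1$ and costs $0<c_1\le\dots\le c_J\le c_{J+1}=1$. The channel cycles through $L=\tau+JD$ states, from a uniform initial phase. Phase $0$ has cost $c_1$. For $1\le j\le J$, the phases in $((j-1)D,jD]$ have cost $c_{j+1}$. The remaining phases have cost $1$.

Group the packets by the phase in which they arrive.

- Group $j$, for $1\le j\le J$, consists of the $D$ phases in $((j-1)D,jD]$. The least cost is $c_j$ in the prediction window and $c_{j+1}$ in the service window.
- Group $0$ consists of the other $\tau$ phases. The service window contains phase $0$, which has the least cost overall.

Set
$$B=\frac aL\Big(\tau c_1+D\sum_{j=1}^Jc_j\Big).$$
With perfect prediction, this budget delivers every packet, so $\phi_P=a$. With imperfect prediction, $\phi_I\le g_I(1)$, and (2) gives
$$\frac La\,\phi_I\le\tau+D\sum_{j=1}^J\Big[c_j+1-c_{j+1}+\max_{u\ge0}\{c_{j+1}R(u)-c_ju\}\Big].\tag{6}$$

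Choose $c_j$ to be $c_{j+1}$ times a supergradient of $R$ at $u_{j-1}$ that lies in $[0,1]$. If some costs vanish, approach them by positive costs, noting that the right side of (6) is continuous by (2). The $j$-th maximum is now attained at $u=u_{j-1}$. So the right side of (6) equals
$$L-D\sum_{j=1}^J\big[c_{j+1}(1-u_j)-c_j(1-u_{j-1})\big]=L-D(1-u_J).$$
Taking $J$ to attain (5) proves $\rho^*\le1-\ell$.

For one class with $r\ge p$, we may take $c_j=p^{J+1-j}$. Without prediction, serve groups $0,\dots,J-1$ completely and a fraction $p^J$ of group $J$. This uses exactly the budget $B$ and delivers at rate $a(1-\ell)$. Hence $\phi_0=\phi_I=(1-\ell)\phi_P$ on the idealized channel. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1 and Lemma 3, it suffices to prove (4) for $\rho=1-\ell$. Number the prediction window $0,\dots,D-1$ and the service window $D,\dots,m-1$.

**Step 1: A potential function.** For $y\in[0,1]$, let
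$$G(y)=\max_{J\ge0}\{(1-u_J)y-J\ell\},\qquad H(y)=G(1)-G(y).$$
The maximum is attained: the terms tend to $-\infty$ if $\ell>0$, and they all vanish if $\ell=0$. The function $G$ is convex, nondecreasing and nonnegative. By (5), $G(1)\le\ell\tau/D$. Thus $H$ is concave and nonincreasing, with
$$H(1)=0,\qquad0\le H\le\ell\tau/D.\tag{7}$$

We claim that for all $x,y\in[0,1]$,
$$\ell+\max_{u\ge0}\{x(1-u)-y(1-R(u))\}\ge H(y)-H(x).\tag{8}$$
Indeed, let $J$ attain $G(x)$ and take $u=u_J$. The left side is at least
$$[x(1-u_J)-J\ell]-[y(1-u_{J+1})-(J+1)\ell]\ge G(x)-G(y).$$

**Step 2: The benchmark rule.** Let
$$\mathcal A_h=\big\{\rho-c>Pv_h^{(\rho-c)^+}\big\}.$$
These sets decrease with $h$, and $c<\rho$ on each of them. Let $\sigma$ be the first $t<m$ with $X_t\in\mathcal A_{m-1-t}$, and let $\sigma=\infty$ if there is none. By backward induction,
$$M_m((\rho-c)^+)=\mathbb E[\rho-c_\sigma;\ \sigma<m].$$
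Put $\mathcal A=\mathcal A_\tau$ and $\pi=\mathbb P(D\le\sigma<m)$. The nesting of the sets gives two facts.

(a) If $\sigma<D$, then $X_\sigma\in\mathcal A$.

(b) If $X_t\in\mathcal A$ for some $D\le t<m$, then $\sigma<m$.

**Step 3: A policy for imperfect prediction.** Write $v_h=v_h^{(1-c)^+}$. On the event $\{\sigma<D\}$, let
$$x=c_\sigma,\qquad y=1-\mathbb E[v_\tau(X_D)\mid\mathcal F_\sigma].$$
Stop a class-$\kappa$ forecast at time $\sigma$ if $\sigma<D$ and $p_\kappa y>x$. In all other cases, wait for the service window and act optimally there.

An early stop earns $p_\kappa-x$ in place of $p_\kappa(1-y)$. By (2),
$$W_I\ge\mathbb E\,v_\tau(X_D)+\mathbb E\Big[\max_{u\ge0}\{yR(u)-xu\};\ \sigma<D\Big].$$
On $\{\sigma\ge D\}$, the time $\sigma$ is a feasible rule in the service window. Therefore
$$\mathbb E\,v_\tau(X_D)\ge\mathbb E[1-y;\ \sigma<D]+\mathbb E[1-c_\sigma;\ D\le\sigma<m].$$
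Subtracting the benchmark and using (8), we obtain
$$W_I-M_m((\rho-c)^+)\ge\ell\pi-\Gamma,\qquad\Gamma:=\mathbb E[H(x)-H(y);\ \sigma<D].\tag{9}$$
It remains to show that $\Gamma\le\ell\pi$.

**Step 4: An auxiliary stopping problem.** Let $f=H(c)$ on $\mathcal A$, and let $f=0$ elsewhere. We claim that $v_h^f\le H(1-v_h)$ for all $h$.

This holds for $h=0$. Suppose it holds for $h$. Since $v_{h+1}\ge1-c$, we have $f\le H(1-v_{h+1})$. By Jensen's inequality,
$$Pv_h^f\le H(1-Pv_h)\le H(1-v_{h+1}).$$
This proves the claim. Applying Jensen's inequality again gives $H(y)\ge\mathbb E[v_\tau^f(X_D)\mid\mathcal F_\sigma]$ on $\{\sigma<D\}$.

Define
$$Q_1=\mathbb E[f(X_\sigma);\ \sigma<D],\qquad Q_2=\mathbb E[v_\tau^f(X_D);\ \sigma\ge D].$$
By fact (a) and stationarity,
$$\Gamma\le Q_1-\mathbb E[v_\tau^f(X_D);\ \sigma<D]=Q_1+Q_2-M_\tau(f).\tag{10}$$

Now $Q_1$ is the value of a stopping rule with $D$ slots, and $Q_1+Q_2$ is the value of a stopping rule with $m$ slots. So $Q_1\le M_D(f)$ and $Q_1+Q_2\le M_m(f)$. Because $D\le\tau$, the identity
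$$\tau=\frac D\tau\,D+\Big(1-\frac D\tau\Big)m$$
is a convex combination. Lemma 2 then gives
$$M_\tau(f)\ge\frac D\tau M_D(f)+\Big(1-\frac D\tau\Big)M_m(f)\ge Q_1+\Big(1-\frac D\tau\Big)Q_2.$$
Together with (10), this yields $\Gamma\le(D/\tau)\,Q_2$.

Finally, by (7), $v_\tau^f(X_D)$ is at most $\ell\tau/D$ times the probability, given $\mathcal F_D$, of visiting $\mathcal A$ in the service window. Fact (b) gives $Q_2\le(\ell\tau/D)\,\pi$. Hence $\Gamma\le\ell\pi$, and (9) proves (4). ∎

## Appendix C: Proof of Theorem 4

Write $\epsilon=1-p$. Since $r=1$, the quantity $W_I$ is the value of a single stopping problem. Its reward is $1-c/p$ in the prediction window and $1-c$ in the service window.

### 1. The outage channel

Fix $\theta\in(0,1)$. The usable slots form a stationary renewal process. Its gap $Z$ equals $s+j\tau$ with probability $(1-\theta)\theta^j$, for $j\ge0$. This is a finite Markov chain whose state counts down to the next candidate slot, which is usable with probability $1-\theta$. Give every usable slot the cost $c=p\theta/(\epsilon+p\theta)$, so that
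$$1-c/p=(1-\theta)(1-c).\tag{11}$$

At $\lambda=1$, it is optimal to stop at the first usable slot. This is clear in the service window. For the prediction window, suppose that a usable slot is skipped. Given that no further one occurs in the prediction window, the service window contains exactly one candidate slot. Its expected reward is $(1-\theta)(1-c)$. By (11) and backward induction, skipping earns exactly $1-c/p$, the same as stopping.

Let $F(h)=\mathbb E\min\{Z,h\}/\mathbb EZ$ be the probability that $h$ consecutive slots contain a usable one. Set $B=acF(m)$. Then $\phi_P=aF(m)$, and
$$\phi_I\le g_I(1)=aF(m)-a(c/p-c)F(D).$$
Consequently,
$$1-\rho^*\ge\frac{\epsilon\theta}{\epsilon+p\theta}\cdot\frac{s+\tau\sum_{j=1}^{k-1}\theta^j}{s+\tau\sum_{j=1}^{k}\theta^j}.\tag{12}$$

Take $\theta=\epsilon^{1/(k+1)}$. Then
$$\xi=\frac{\theta^k-\epsilon}{p}=\frac{\theta^k}{1+\theta+\dots+\theta^k}.$$
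The first factor in (12) equals $\epsilon/(1+p\xi)\ge\epsilon(1-p\xi)$. The second lies in $[0,1]$ and is at least $1-(\tau/s)\xi$. Thus $1-\rho^*\ge\epsilon(1-(p+\tau/s)\xi)$, which is the upper bound in (i).

Now let $s=\tau$. As $\theta\to1$, the right side of (12) tends to $\epsilon k/(k+1)$. Hence $\rho^*\le(\tau+pD)/(\tau+D)$. The logarithmic derivative of that side at $\theta=1$ is $1/2-p$, so the inequality is strict when $p>1/2$.

### 2. Reassigning the benchmark's stops

Both lower bounds use the following setup. Fix $\rho$ and a cost chain on the slots $0,1,\dots$. Let *block* $i$ be $[i\tau,(i+1)\tau)$, and let packet $i$ have block $i$ as its service window.

Packets $0,\dots,T-1$ follow the benchmark rule of Appendix B, Step 2. That is, packet $i$ stops at the first slot $t\ge0$ of its two windows with $X_t\in\mathcal A_{(i+1)\tau-1-t}$, and earns $\rho-c_t>0$. The expected total is at least $(T-k)M_m((\rho-c)^+)$.

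If packet $i$ stops in block $j$, call $d=i-j\in\{0,\dots,k\}$ the *lead* of the stop. The sets $\mathcal A_h$ are nested, so packets $j,\dots,i-1$ have stopped by then. Listing the stops by packet index therefore lists them in time order, and the first stop has lead $0$.

We will use these stops, online, to serve packets $0,\dots,T+k-1$ under the imperfect-prediction rewards. Any such rule earns at most $(T+k)W_I$ in expectation. Suppose that on every path it earns at least the benchmark's total, on average over its own randomness. Then letting $T\to\infty$ proves (4).

### 3. The lower bound in (i)

Let $\rho=p+\epsilon\xi$ and $\theta=\epsilon^{1/(k+1)}$. Draw once an independent lag $Y\in\{0,\dots,k\}$ with
$$\gamma_d:=\mathbb P(Y\ge d)=(\theta^d-\epsilon)/p.$$
Summing a geometric series gives
$$\epsilon(\gamma_d-\xi)=\xi\sum_{h=d+1}^k\theta^h,\qquad0\le d\le k.\tag{13}$$

Keep a counter $\Lambda$, initially $0$. At a stop of packet $i$ in block $j$, with lead $d$ and cost $c$, put $\alpha=1-c/p$ and update the counter as follows.

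- *Reset:* if $d\le\Lambda$, set $\Lambda=d$.
- *Climb:* if $d>\Lambda$ and $\alpha<\xi$, increase $\Lambda$ by $1$.
- *Stay:* otherwise, leave $\Lambda$ unchanged.

Then target packet $i-\min\{Y,\Lambda\}$. Serve it if it has not been targeted before and its reward is positive.

The counter does not depend on $Y$. After the update $\Lambda\le d$, so the target lies in $\{j,\dots,i\}$ and may be served in this slot. The targets never decrease, and the target is new except at a climb with $Y\ge\Lambda$. A new target earns at least $\alpha^+\ge p\alpha$. At a reset with $Y\ge d$, the target is packet $j$, which earns $1-c=\epsilon+p\alpha$.

The benchmark earns $\rho-c=\epsilon\xi+p\alpha$. Our expected surplus over it is therefore bounded as follows.

- At a stay, it is at least $\epsilon(\alpha-\xi)\ge0$.
- At a reset to $d$, it is at least $\epsilon(\gamma_d-\xi)$.
- At a climb to $h$, it is at least $-\gamma_hp\alpha-\epsilon\xi\ge-\xi(p\gamma_h+\epsilon)=-\xi\theta^h$.

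The first stop is a reset. After a reset to $d$ and before the next reset, the counter climbs to each of $d+1,\dots,k$ at most once. By (13), the total surplus is nonnegative. So $\rho$ is admissible.

### 4. The lower bound in (ii)

Let $D=k\tau$, $p\le1/2$, $K=k+1$ and $\rho=p+\epsilon/K=(\tau+pD)/(\tau+D)$. We serve packets fractionally, and write $z_h$ for the mass of packet $h$ served so far. This defines a randomized stopping rule: a packet stops when its mass passes an independent uniform threshold.

At a stop in block $j$, first serve the remaining mass $w=1-z_j$ of packet $j$. Then distribute the mass $p(1-w)$ over packets $j+1,\dots,j+k$, nearest first, subject to the caps
$$z_{j+d}\le1-d/K,\qquad1\le d\le k.$$
The cap of a packet only increases with time. For $d\le k$, the first $d$ caps sum to at least $d/2$.

We show by induction that the mass always fits, and that after the stop of packet $i$ in block $j$,
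$$\sum_{h>l}z_h\le\tfrac12(i-l)^+\qquad\text{for all }l\ge j.\tag{14}$$

If $i=j$, any previous stop was in an earlier block and concerned a packet of index at most $j-1$. By (14) with $l=j-1$, all of $z_j,z_{j+1},\dots$ vanish. So $w=1$, nothing is distributed, and (14) holds.

If $i>j$, the mass beyond $j$ is at most $(i-1-j)/2$ before the stop. We add at most $1/2$. The total is then at most $(i-j)/2\le k/2$, so it fits, and (14) holds for $l=j$. Let $l>j$. If nothing is added beyond $l$, then (14) persists. Otherwise packets $j+1,\dots,l$ are at their caps and hold at least $(l-j)/2$. At most $(i-l)/2$ then lies beyond $l$. This proves (14).

A stop of cost $c$ earns
$$w(1-c)+p(1-w)(1-c/p)=(\rho-c)+\epsilon(w-1/K).$$
It remains to show that the average of $w$ over the stops is at least $1/K$.

Let $j_1<j_2<\cdots$ be the blocks that contain stops. The first stop in block $j_1$ has $w=1$. For $\nu\ge2$, the caps imply that the first stop in block $j_\nu$ has $w\ge\min\{j_\nu-j_{\nu-1},K\}/K$. Hence
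$$K\sum w\ \ge\ \Big|\bigcup_\nu\{j_\nu,\dots,j_\nu+k\}\Big|.$$
The union contains the index of every packet stopped by the benchmark, so its size is at least the number of stops. Thus $\rho$ is admissible. Together with Part 1, this proves (ii). ∎

## Appendix D: Proof of Theorem 5

We use the truncation idea of [2], with the capacity relaxed conditionally on the channel history. This conditioning is needed because the packets of a user share one channel. Let $\rho=1-\max_n\ell_n$ and $\bar m=\max_n(\tau_n+D_n)$. We may assume $A_{\max}\le C$.

**The relaxation.** Allow transmissions only in slots $1,\dots,T$. Each forecast or packet follows its own randomized rule, based on its own status and the joint channel history. Require that the expected total resource be at most $BT$. Also require that, given each channel history, the expected number of transmissions in the current slot be at most $C$. Let $\Phi_I$ and $\Phi_P$ be the optimal total rewards.

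These are convex problems with finitely many constraints, and idling is strictly feasible. So they equal their Lagrange duals. In the duals, a transmission at level $e>0$ costs $\lambda e+\mu$, where $\mu\ge0$ depends on the channel history.

Information about other packets does not increase any packet's dual value. Hence the duals also bound every policy that obeys the hard capacity and the resource constraint. A policy with long-run budget $B$ spends at most $BT+o(T)$ in $T$ slots, and running it with probability $1-o(1)$ restores the constraint. Thus $\Phi_P\ge T\phi_P^C-o(T)$.

**Comparing the duals.** Lemma 1 holds, with the same proof, for these transmission costs. Consider the finite Markov chain that generates and records a fresh channel history of length $T$, is then unusable for $\bar m$ slots, and repeats. A uniform initial phase makes it stationary.

For this chain, $(T+\bar m)W_\bullet$ is the sum of the single-packet dual values over all arrival slots. Apply (4) to it, and rescale both $\lambda$ and $\mu$ as in Lemma 3. This gives $\Phi_I\ge\rho\,\Phi_P$.

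**Truncation.** Repeat a nearly optimal solution for $\Phi_I$ in rounds of $T+\bar m$ slots. If more than $C$ transmissions are requested in a slot, grant a uniformly random set of $C$ requests. A refused request simulates its outcome and continues with its rule. The requests thus keep their joint law, and the resource constraint holds.

Fix a request, and condition on the channel history and on the request's own batch. The number $Z$ of requests from other batches is a sum of independent variables in $[0,A_{\max}]$. Its mean is at most $C$, so its variance is at most $A_{\max}C$. The request is refused with probability at most
$$\frac{\mathbb E(Z+A_{\max}-C)^+}{C}\le\frac{A_{\max}+\frac12\sqrt{A_{\max}C}}{C}\le\frac32\sqrt{\frac{A_{\max}}{C}}.$$
Each delivery of the relaxed solution is lost with at most this probability. Letting $T\to\infty$ completes the proof. ∎
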